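\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cconv}{\overline{\mathrm{conv}}\,}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Logarithmic Law for Certified Attribution Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attributions can be protected against small perturbations by averaging them over a ball of radius $r$. However, the radius within which the cosine similarity is then certified is inversely proportional to an upper bound on the attribution, and this bound can be enormous. In this work, we determine the best dependence that any faithful defense can achieve, where faithful means that the output is a nonnegative combination of the attributions in the ball. Suppose that these attributions have cosine at least $\kappa$ with some common direction. For complete attributions in $\R^d$ with norm at most $M$ and score at least $\gamma>0$, one can take $\kappa=\gamma/(M\sqrt d)$. We construct a faithful smoothing that certifies cosine similarity $2\kappa^{2\epsilon/r}-1$ against attacks of size $\epsilon=r/2^K$, in every norm and every dimension. A topological argument gives a matching impossibility result. For every $\ell_p$ attack and all small $\kappa\ge e^{-\sqrt d}$, the optimal certified radius is of order $r/\log(1/\kappa)$, whereas averaging with any fixed noise achieves only $O(\kappa r)$. We also give a polynomial-time Monte Carlo method which, for Gaussian noise of level $\sigma$, improves the certified $\ell_2$ radius from order $\kappa\sigma$ to order $\sigma/\log^{3/2}(1/\kappa)$.
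\end{abstract}

\section{Introduction}
An attribution assigns to every input feature a share of a model's prediction. It is useful as evidence only if it cannot be changed unnoticeably, and standard attributions fail this test: imperceptible perturbations can rearrange them while leaving the prediction intact \cite{ghorbani,dombrowski}. Since users read the relative sizes of the entries, the relevant quantity is the direction of the attribution, and the damage is measured by cosine similarity \cite{wang22}.

Wang and Kong \cite{wang24} proposed to replace an attribution $g:\R^d\to\R^d$ by its average $h$ over a ball of radius $r$, and to certify a lower bound for
\begin{equation}\label{eq:problem}
\min_{\delta}\ \cos\big(h(x),h(x+\delta)\big)\quad\text{s.t.}\quad\|\delta\|_2\le\epsilon .
\end{equation}
If $\|g\|_2\le M$, their argument certifies a radius of order $\frac{r}{\sqrt d}\cdot\frac{\|h(x)\|_2}{M}$. They name the dependence on $M$ as the limitation of the method, and they report that ImageNet requires very large smoothing radii. They regard the completeness axiom as a way to control $M$. However, completeness fixes only the sum of the entries, and large positive and negative entries may cancel.

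The difficulty is specific to cosine similarity. A Lipschitz bound for $h$ controls its direction only after division by $\|h(x)\|_2$, and cancellation among neighbouring attributions can make this norm arbitrarily small. We therefore ask how much cancellation must cost when the defense may combine the attributions in the ball with arbitrary nonnegative weights. We measure cancellation by a margin $\kappa$, which completeness does bound from below. Our contributions are the following.
\begin{itemize}
\item We introduce \emph{bisection smoothing}, whose certified radius is of order $r/\log(1/\kappa)$ for every attack norm, with no further dependence on the dimension (Theorem~\ref{thm:main}). For $\ell_2$ attacks, one more step bounds the angle by $O(\log(1/\kappa)\,\epsilon/r)$ (Theorem~\ref{thm:l2}). No choice of noise lets averaging exceed $O(\kappa r)$ (Proposition~\ref{prop:avg}).
\item We prove that the logarithm is necessary for every faithful defense, whatever its computational cost, and for every $\ell_p$ norm (Theorem~\ref{thm:lower}). This determines the optimal certified radius up to constants whenever $9\le\log(1/\kappa)\le\sqrt d$ (Corollary~\ref{cor:law}).
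\item We show that an exponential improvement in the dependence on $\kappa$ can also be obtained in polynomial time, by reweighting ordinary Gaussian samples (Theorem~\ref{thm:mc}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setting} defines faithful smoothing. Section~\ref{sec:cert} contains the certificates and their optimality, and Section~\ref{sec:mc} the Monte Carlo method. Sections~\ref{sec:concl} and~\ref{sec:limits} conclude. All proofs are in Appendix~\ref{apx}.

\section{Related works}\label{sec:related}
\subsection{Attribution attacks and defenses}
Attribution attacks were introduced by Ghorbani et al.\ \cite{ghorbani} and made targeted by Dombrowski et al.\ \cite{dombrowski}. Wang and Kong related cosine similarity to Kendall's rank correlation \cite{wang22}, and estimated worst-case deviations under local linearity \cite{wang23}. Wicker et al.\ \cite{wicker} propagate intervals through a given network to bound its gradients and their cosine similarity. These works analyse or train a particular model. We post-process an arbitrary attribution.

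\subsection{Randomized smoothing}
Averaging over noise was applied to attributions by Smilkov et al.\ \cite{smilkov}, and gives certified classifiers \cite{cohen}. It has been used to certify top-$k$ sets \cite{levine,liu} and individual pixels \cite{anani}. The closest work is \cite{wang24}, from which we take problem \eqref{eq:problem} and the idea of exploiting completeness.

Two other methods give cosine certificates. Center smoothing \cite{kumar} certifies a multiple of the radius of a ball that holds most of the noisy outputs. Feature-space smoothing \cite{xia} compares the smoothed output with the clean unsmoothed one, and its bound never exceeds the mean cosine between noisy and clean outputs. Both are informative only when the noisy outputs are already concentrated. Our results allow them to be almost antipodal.

\subsection{Nonlinear regularization}
Lasry and Lions \cite{ll} regularize scalar functions with dimension-free constants. Kornowski and Shamir \cite{ks} show, under mild assumptions, that efficient black-box smoothers of Lipschitz functions lose a factor of nearly $\sqrt d$. Our problem is a Lipschitz selection problem (see \cite{fs} for convex targets of bounded dimension) whose target is a high-dimensional sphere.

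We borrow several ideas. The shortest vector in a local convex hull is Goldstein's descent direction \cite{goldstein}. Averaging an object with a dual object, so as to take the square root of a condition number, is familiar from the scaled Newton iteration for the polar decomposition \cite{higham}. The auxiliary Lemma~\ref{lem:ll} adapts \cite{ll} by a lifting similar to that of \cite{alm}. We are not aware of an earlier certificate, or lower bound, that is logarithmic in the margin.

\section{Faithfully smoothed attribution}\label{sec:setting}
Attacks are measured in $\|\cdot\|_p$ with $1\le p\le\infty$, and $\B(x;r)$ is the closed $\ell_p$ ball. An unmarked norm is Euclidean, $\angle$ denotes the angle between nonzero vectors, and $\log$ is the natural logarithm. The attribution $g:\R^d\to\R^d$ is an arbitrary map. We put $\hat g=g/\|g\|$, with $\hat g=0$ where $g=0$.

We call $h:\R^d\to\R^d$ an \emph{$r$-faithful} smoothing of $g$ if, for every $x$, the vector $h(x)$ lies in the closed convex cone generated by $g(\B(x;r))$. Equivalently, every inequality $\ip{a}{\cdot}\ge0$ that holds for all attributions in the ball also holds for $h(x)$. In particular, $h$ respects every weak sign and every weak ranking of two features on which the ball is unanimous. The uniformly smoothed attribution of \cite{wang24} is $r$-faithful. Without a requirement of this kind, a constant map would solve \eqref{eq:problem}.

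The \emph{margin} of $g$ at $x$ is
\begin{equation}
\kappa_g(x)=\dist\big(0,\cconv\hat g(\B(x;r))\big).
\end{equation}
For $\kappa>0$, we have $\kappa_g(x)\ge\kappa$ exactly when some unit vector has cosine at least $\kappa$ with every attribution in the ball. The choice $\ve=(1,\dots,1)/\sqrt d$ gives two examples.
\begin{itemize}
\item A \emph{complete} attribution has $\sum_i g_i(y)$ equal to the model's score at $y$. For integrated gradients \cite{ig}, the score is measured from the baseline. If the score is at least $\gamma>0$ and $\|g\|\le M$ on the ball, then $\kappa_g(x)\ge\gamma/(M\sqrt d)$. A nonzero faithful $h(x)$ can then be rescaled to be complete, which changes no cosine.
\item A nonzero \emph{nonnegative} attribution, such as an absolute saliency map, has $\kappa_g(x)\ge1/\sqrt d$.
\end{itemize}

Averaging loses a factor $\kappa$, whichever noise is used.

\begin{proposition}\label{prop:avg}
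Let $d\ge2$ and $0<\kappa\le1/2$. Let the noise $\eta$ either have any distribution supported on $\B(0;s)$, or be $\mathcal N(0,s^2I)$, and let $0<\epsilon\le s$. There are a map $g$ with $\|g\|\le1$ and $\ip{g}{\ve}=\kappa$ everywhere, and points with $\|x-\tilde x\|_p=\epsilon$, such that $h(\cdot)=\E\,g(\cdot+\eta)$ satisfies
\[
\tan\tfrac12\angle\big(h(x),h(\tilde x)\big)\ge\frac{\epsilon}{12\kappa s}.
\]
\end{proposition}

The cosine in Proposition~\ref{prop:avg} is negative once $\epsilon>12\kappa s$. Thus Theorem~1 of \cite{wang24}, whose bound $c/\sqrt{c^2+a^2}$ is positive, needs a correction. Here $c=\|h(x)\|$ and $a$ bounds $\|h(\tilde x)-h(x)\|$. The valid bound is $\sqrt{1-a^2/c^2}$ for $a<c$, as in \cite{wang23}.

\section{Certifying the cosine similarity with a logarithmic loss}\label{sec:cert}
\subsection{Bisection smoothing}
The idea is to trade radius for margin. Let $u_0=\hat g$ and $r_k=r/2^{k+1}$. Let $n_k(x)$ be the unit vector in the direction of the shortest element of $\cconv u_k(\B(x;r_k))$, and let $n_k(x)=0$ if that element is $0$. Define
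\begin{equation}\label{eq:bisect}
u_{k+1}(x)=\tfrac12\big(u_k(x)+n_k(x)\big).
\end{equation}
Then $\|u_k\|\le1$ for all $k$. For a nonempty set $A$, write $\rho_k(A)=\dist(0,\cconv u_k(A))$.

\begin{lemma}\label{lem:sqrt}
If $A$ has diameter at most $r_k$, then $\rho_{k+1}(A)^2\ge\inf_{y\in A}\rho_k(\B(y;r_k))$.
\end{lemma}

Neither term of \eqref{eq:bisect} need be stable by itself. However, nearby values of $u_k$ and $n_k$ are positively correlated, which prevents their sum from cancelling. Each round halves the radius and takes the square root of the margin, so the ratio of $\log(1/\text{margin})$ to the radius is preserved.

\subsection{Lower bound of cosine similarity}
\begin{theorem}\label{thm:main}
Let $K\ge1$ be an integer and $\epsilon=r/2^K$. The map $h=u_K$ is $r$-faithful. For every $x$ with $\kappa_g(x)>0$ and all $\|\delta\|_p\le\epsilon$, the vectors $h(x)$ and $h(x+\delta)$ are nonzero, and
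\begin{equation}
\cos\big(h(x),h(x+\delta)\big)\ \ge\ 2\kappa_g(x)^{2\epsilon/r}-1\ \ge\ 1-\frac{4\epsilon}{r}\log\frac1{\kappa_g(x)} .
\end{equation}
\end{theorem}

We note the following consequences.
\begin{enumerate}
\item The construction uses neither $M$ nor $\kappa$, and it adapts to the margin at each input. The proof uses only the triangle inequality on the inputs, so it applies to any metric threat model.
\item For complete attributions, the certificate is $1-4(\epsilon/r)\log(M\sqrt d/\gamma)$. The bound $M$ and the dimension now appear only inside a logarithm.
\item For nonzero nonnegative attributions, the certificate $2d^{-\epsilon/r}-1$ holds at every input of every model.
\item For $\kappa=10^{-6}$, eight rounds certify cosine $0.79$ at radius $r/256$. At the same margin, averaging can be driven to a negative cosine at radius $1.3\cdot10^{-5}r$.
\end{enumerate}

Theorem~\ref{thm:main} bounds the angle by a multiple of $\sqrt\epsilon$. For $\ell_2$ attacks, the bound can be made linear.

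\begin{theorem}\label{thm:l2}
Let $p=2$ and $0<\kappa\le1/2$. Every $g$ has an $r$-faithful smoothing $h$ such that, whenever $\kappa_g\ge\kappa$ on the segment from $x$ to $x+\delta$, the map $h$ is nonzero on that segment and
\[
\angle\big(h(x),h(x+\delta)\big)\le 24\log_2(1/\kappa)\,\frac{\|\delta\|_2}{r}.
\]
\end{theorem}

\subsection{Optimality of the logarithm}
One might hope to remove $\kappa$ altogether. Indeed, the example behind Proposition~\ref{prop:avg} has only two values, and it is repaired by turning slowly from one to the other. The next theorem shows that no general repair exists.

\begin{theorem}\label{thm:lower}
Let $1\le p\le\infty$, let $L\ge1$ be an integer, and let $d\ge12L^2$. There is a map $g:\R^d\to\R^d$, with constant norm, constant positive sum of entries and $\cos(g,\ve)\ge16^{-L-2}$, that has the following property. For every nowhere-zero $r$-faithful smoothing $h$ of $g$, there are $x,\tilde x$ with
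\[
\|x-\tilde x\|_p\le\frac{60r}{L}\qquad\text{and}\qquad\cos\big(h(x),h(\tilde x)\big)<10^{-3}.
\]
\end{theorem}

The defense may depend on all of $g$, and it need not be continuous or computable. In the proof, $g$ oscillates along a circle with frequencies $L,\dots,2L-1$. On a single circle, a defense could choose a few reference points and interpolate slowly between them. We prevent this by using all the circles of a Hopf fibration, on which reference points cannot be chosen consistently. A Borsuk--Ulam theorem then gives one circle on which the defense has essentially no frequency below $L$.

\subsection{Alternative formulation: the optimal certified radius}
Let $\epsilon_p^*(d,\kappa,\theta)$ be the supremum of all $\epsilon$ with the following property: every $g:\R^d\to\R^d$ with $\kappa_g\ge\kappa$ everywhere has a nowhere-zero $r$-faithful smoothing $h$ such that $\cos(h(x),h(x+\delta))\ge\cos\theta$ for all $x$ and all $\|\delta\|_p\le\epsilon$.

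\begin{corollary}\label{cor:law}
Let $9\le\log(1/\kappa)\le\sqrt d$ and $0<\theta\le3/2$. Then
\[
\frac{\theta\,r}{35\log(1/\kappa)}\ \le\ \epsilon_2^*(d,\kappa,\theta)\ \le\ \frac{960\,\theta\,r}{\log(1/\kappa)},
\]
and for every $1\le p\le\infty$,
\[
\frac{(1-\cos\theta)\,r}{8\log(1/\kappa)}\ \le\ \epsilon_p^*(d,\kappa,\theta)\ \le\ \frac{960\,\theta\,r}{\log(1/\kappa)}.
\]
\end{corollary}

Equivalently, for a fixed threshold, the least smoothing radius that protects against attacks of size $\epsilon$ is of order $\epsilon\log(1/\kappa)$. For $224\times224$ colour images, the hypothesis covers margins down to $10^{-168}$.

\section{A Monte Carlo certificate}\label{sec:mc}
Bisection smoothing optimizes over whole balls, and we do not claim that it is efficient. We now give a method that uses only random evaluations of $g$. Let $p=2$, let $g$ be measurable, and let $\eta\sim\mathcal N(0,\sigma^2I)$. For $\Lambda>0$ and an integer $J\ge0$, define
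\begin{equation}\label{eq:svm}
w_\Lambda(x)=\argmin_{w\in\R^d}\ \|w\|^2+\E\big(1-\Lambda\ip{w}{\hat g(x+\eta)}\big)_+^2,
\qquad H(x)=\sum_{j=0}^J w_{2^j}(x).
\end{equation}
Each term is a soft-margin one-class separator, in the spirit of \cite{svm}, and is a nonnegative combination of noisy attributions. The term $w_\Lambda$ detects what survives cancellation at scale $1/\Lambda$. Let $\hat H$ be defined in the same way with the expectation replaced by a mean over $N$ independent samples.

\begin{theorem}\label{thm:mc}
Let $\kappa,\xi,\alpha\in(0,1]$ and $J=\lceil\log_2(5/\kappa)\rceil$.
\begin{enumerate}[(i)]
\item For every $g$, the map $H$ is $(J+2)^{3/2}/\sigma$-Lipschitz. Hence, if $\|\delta\|_2\le\epsilon<\sigma\|H(x)\|(J+2)^{-3/2}$, then
\[
\cos\big(H(x),H(x+\delta)\big)\ge\sqrt{1-\frac{(J+2)^3\epsilon^2}{\sigma^2\|H(x)\|^2}} .
\]
\item If $r\ge\sigma\big(\sqrt d+2\sqrt{\log(20/(\kappa\xi))}\big)$, then $H(x)$ is within distance $\xi$ of the closed convex cone generated by $g(\B(x;r))$. If also $\kappa_g(x)\ge\kappa$, then $\|H(x)\|\ge1/2$.
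\item If $N\ge400/(\alpha\kappa^2\xi^2)$, then at each $x$ we have $\|\hat H(x)-H(x)\|\le\xi$ with probability at least $1-\alpha$.
\end{enumerate}
\end{theorem}

The user does not have to verify the margin. By (iii), substituting $\|\hat H(x)\|-\xi$ for $\|H(x)\|$ in (i) gives a certificate for $H$ that is valid with probability $1-\alpha$. Part (ii) shows that, when the margin is present, the radius certified for angle $\theta<\pi/2$ is of order $\sigma\sin\theta/(J+2)^{3/2}$. By Proposition~\ref{prop:avg}, the mean under the same noise guarantees only $O(\kappa\sigma)$ at a fixed angle.

The $J+1$ empirical problems are smooth and strongly convex, with condition number $O(\kappa^{-2})$. Gradient descent therefore solves them in time polynomial in $N$, $d$, $1/\kappa$ and the number of digits required.

\section{Conclusion}\label{sec:concl}
Completeness does not bound the norm of an attribution, but for a positive score it confines the attribution to a half-space. We have shown that this suffices for a cosine certificate that depends only logarithmically on the norm and on the dimension. The logarithm cannot be removed by any faithful defense. The linear loss in earlier certificates is caused by averaging, and it can be avoided in polynomial time.

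\section{Limitations and broader impacts}\label{sec:limits}
The work is theoretical, and the constants are not optimized. The radius of the Monte Carlo method is smaller than the optimum of Corollary~\ref{cor:law} by a factor of order $\sqrt{d\log(1/\kappa)}$, and its cost is polynomial in $1/\kappa$. Theorem~\ref{thm:lower} concerns general bounded complete attributions, so gradients or integrated gradients of a network might admit better bounds. We have not determined the optimal radius for $\log(1/\kappa)>\sqrt d$, nor its exact dependence on small angles when $p\ne2$. Finally, a certified explanation is stable, but it need not be a correct account of the model.

\appendix
\section{Proofs}\label{apx}
We repeatedly use the fact that the shortest element $v$ of a closed convex set satisfies $\ip{v}{v'}\ge\|v\|^2$ for every $v'$ in the set.

\subsection{Proof of Proposition~\ref{prop:avg}}
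Let $F$ be the distribution function of the first coordinate of $\eta$. There is an $a$ with
\[
\omega:=F(a)-F(a-\epsilon)\ge\epsilon/(3s).
\]
In the bounded case, this holds because $[-s,s]$ is covered by at most $3s/\epsilon$ half-open intervals of length $\epsilon$. In the Gaussian case, take $a=\epsilon/2$; the standard normal density exceeds $1/3$ on $[-1/2,1/2]$.

Let $b=(F(a)+F(a-\epsilon))/2$, let $\ve'$ be a unit vector orthogonal to $\ve$, and put
\[
g(y)=\kappa\ve+\tfrac12\big(\mathbf 1\{y_1\le0\}-b\big)\ve'.
\]
Then $\|g\|\le1$ and $h(x)=\kappa\ve+\frac12(F(-x_1)-b)\ve'$. At $x=(-a,0,\dots,0)$ and $\tilde x=(\epsilon-a,0,\dots,0)$, the values of $h$ are $\kappa\ve\pm\frac\omega4\ve'$. Half of their angle has tangent $\omega/(4\kappa)$. \qed

\subsection{Proofs of Lemma~\ref{lem:sqrt} and Theorem~\ref{thm:main}}
\begin{proof}[Proof of Lemma~\ref{lem:sqrt}]
Let $\rho$ be the infimum. For $y,y'\in A$, we have $y'\in\B(y;r_k)$, and so
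\[
\ip{u_k(y')}{n_k(y)}\ge\rho_k(\B(y;r_k))\ge\rho.
\]
This also holds when $n_k(y)=0$, since then $\rho=\rho_k(\B(y;r_k))=0$. Take finitely many $y_i\in A$ and convex weights $t_i$, and put $U=\sum_it_iu_k(y_i)$ and $U'=\sum_it_in_k(y_i)$. Then
\[
\Big\|\sum_it_iu_{k+1}(y_i)\Big\|^2=\tfrac14\|U+U'\|^2\ge\ip{U}{U'}=\sum_{i,j}t_it_j\ip{u_k(y_i)}{n_k(y_j)}\ge\rho.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $s_k=r-r/2^k$, so that $s_0=0$ and $s_{k+1}=s_k+r_k$. By induction, $u_k(x)$ lies in the closed convex cone generated by $g(\B(x;s_k))$. Hence $u_K$ is $r$-faithful.

Write $A^s=\bigcup_{y\in A}\B(y;s)$. We claim that, for all $k\ge0$,
\begin{equation}\label{eq:induct}
\rho_k(A)\ge\rho_0(A^{s_k})^{1/2^k}\qquad\text{whenever }\operatorname{diam}A\le r/2^k.
\end{equation}
This is trivial for $k=0$. Suppose that it holds for $k$, and let $\operatorname{diam}A\le r/2^{k+1}=r_k$. For $y\in A$, the ball $\B(y;r_k)$ has diameter at most $r/2^k$, and $\B(y;r_k)^{s_k}\subseteq A^{s_{k+1}}$. Thus $\rho_k(\B(y;r_k))\ge\rho_0(A^{s_{k+1}})^{1/2^k}$, and Lemma~\ref{lem:sqrt} gives the claim for $k+1$.

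Apply \eqref{eq:induct} with $k=K$ and $A=\{x,x+\delta\}$. Since $A^{r-\epsilon}\subseteq\B(x;r)$, we obtain $\rho_K(A)\ge a:=\kappa_g(x)^{\epsilon/r}>0$. So some unit vector has inner product at least $a$ with both $u_K(x)$ and $u_K(x+\delta)$. These two vectors have norm at most $1$, so each makes an angle at most $\arccos a$ with it. Their cosine is therefore at least $\cos(2\arccos a)=2a^2-1$. The second inequality of the theorem follows from $e^{-t}\ge1-t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:l2}}
\begin{lemma}\label{lem:ll}
Let $p=2$, $s>0$, and let $u:\R^d\to\R^d$ satisfy $\|u\|\le1$. There is a $(3/s)$-Lipschitz map $v$ with $v(x)\in\cconv u(\B(x;s))$ for every $x$.
\end{lemma}
\begin{proof}
By scaling the inputs, assume that $s=3$. Let $\mathcal K$ be the closed convex hull of the points $(z,u(z),\|z\|^2)$, $z\in\R^d$. Every $(b,v,t)\in\mathcal K$ has $\|v\|\le1$ and $t\ge\|b\|^2$. Hence
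\[
\|v\|^2+\|b\|^2+t-4\ip xb
\]
has compact sublevel sets on $\mathcal K$. It has a minimizer $(b,v,t)$, which is unique by strict convexity in $(b,v)$. Define $v(x)=v$ and put $c=2x-b$. By first-order optimality, $(b,v,t)$ minimizes over $\mathcal K$ the affine function
\[
\Phi(b',v',t')=2\ip v{v'}-2\ip c{b'}+t'+\|c\|^2 .
\]
For two inputs, compare each minimizer with the other one and add the two inequalities. With $\Delta$ denoting differences, this gives
\[
\|\Delta v\|^2\le2\ip{\Delta x}{\Delta b}-\|\Delta b\|^2\le\|\Delta x\|^2.
\]
So $v(\cdot)$ is $1$-Lipschitz.

At the generating point indexed by $z$, the value of $\Phi$ is $2\ip v{u(z)}+\|z-c\|^2$. Taking $z=c$ shows that the minimum $\Phi^*$ is at most $2\|v\|\le2$. On the other hand,
\[
\Phi^*=\Phi(b,v,t)\ge2\|v\|^2+\|b-c\|^2=2\|v\|^2+4\|x-c\|^2 .
\]
Thus $4\|x-c\|^2\le2\|v\|(1-\|v\|)\le1/2$, and in particular $\|x-c\|\le1/2$. If $\|z-x\|>3$, the value of $\Phi$ at $z$ is therefore at least $(5/2)^2-2\ge\Phi^*+2$. In any sequence of convex combinations of generating points that converges to $(b,v,t)$, the total weight of such $z$ must tend to $0$. Hence $v\in\cconv u(\B(x;3))$.
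\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l2}]
Choose an integer $K\ge0$ with $\log_2(1/\kappa)\le2^K\le2\log_2(1/\kappa)$. Let $h$ be given by Lemma~\ref{lem:ll} for $u=u_K$ and $s=r_K$. It is $r$-faithful because $s_K+r_K<r$. Its Lipschitz constant is at most $3/r_K\le12\log_2(1/\kappa)/r$.

If $\kappa_g(y)\ge\kappa$, then \eqref{eq:induct} with $A=\B(y;r_K)$ gives $\|h(y)\|\ge\kappa^{1/2^K}\ge1/2$. Along the segment, the speed of $h/\|h\|$ is therefore at most twice the speed of $h$. The angle is at most the length of this spherical curve.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
We use Dold's theorem \cite{dold} in the following form: if a nontrivial finite group acts freely on the spheres $S^a$ and $S^b$, and there is a continuous equivariant map $S^a\to S^b$, then $a\le b$.

Put
\[
m=2L^2,\qquad D=m+L-1,\qquad \beta=16^{-L},\qquad \tau=\beta/128 .
\]
Let $S\subset\C^m$ be the set of $z$ such that $(|z_1|,\dots,|z_m|)$ has $\ell_p$ norm $1$. It is homeomorphic to $S^{2m-1}$ and invariant under $z\mapsto e^{it}z$. Regarded as vectors in $\R^{2m}$, its elements have $\ell_p$ norm between $1/\sqrt2$ and $\sqrt2$. Since $2D\le6m-1\le d-1$, we may identify $\C^D$ isometrically with a real subspace of $\ve^\perp$. The real inner product on $\C^D$ is the real part of the Hermitian product $\ip\cdot\cdot_\C$, which we take to be linear in its first argument. The index $\lambda$ always ranges over $L,\dots,2L-1$.

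\paragraph{Step 1: an oscillating frame.}
For $z\in S$, consider the vector in $\C^D$ that consists of $\lambda-L$ zeros, then $z_1^\lambda,\dots,z_m^\lambda$, and then zeros. These $L$ vectors are linearly independent, because their first nonzero entries are in different positions. Gram--Schmidt gives Hermitian orthonormal vectors $v_\lambda(z)$, continuous in $z$, with
\[
v_\lambda(e^{it}z)=e^{i\lambda t}v_\lambda(z).
\]
Let $E_z$ be their complex span, and let $\Pi_z$ be the orthogonal projection of $\R^d$ onto $E_z$. Then $\Pi_z$ is continuous in $z$, and $\Pi_{e^{it}z}=\Pi_z$. Define the unit vector $G(z)=L^{-1/2}\sum_\lambda v_\lambda(z)$.

We claim that for each $z$ there is a unit vector $W(z)\in E_z$ with
\begin{equation}\label{eq:arc}
\ip{G(e^{it}z)}{W(z)}\ge2\beta\qquad\text{whenever }|e^{it}-1|\le1/4 .
\end{equation}
Consider the majority polynomial
\[
P(w)=\sum_{j=L}^{2L-1}\binom{2L-1}{j}w^j(1-w)^{2L-1-j}=\sum_\lambda b_\lambda w^\lambda ,
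\]
whose coefficients $b_\lambda$ are real. On the unit circle $|P|\le3^{2L-1}$, so $\|b\|\le3^{2L-1}$ by Parseval's identity. If $|w|=1$ and $|1-w|\le1/4$, the binomial theorem gives
\[
|1-P(w)|\le\sum_{j=0}^{L-1}\binom{2L-1}{j}4^{-L}=\frac14 .
\]
Take $W(z)=\|b\|^{-1}\sum_\lambda b_\lambda v_\lambda(z)$. The inner product in \eqref{eq:arc} is then
\[
\frac{\operatorname{Re}P(e^{it})}{\sqrt L\,\|b\|}\ge\frac{9}{4\sqrt L\,9^L}\ge2\cdot16^{-L},
\]
where we used $(16/9)^L\ge\sqrt L$.

\paragraph{Step 2: placing the circles in the input space.}
We use a polynomial embedding of projective space of a classical kind (cf.\ \cite{james}). Define $q:S\to\C^{2m-1}$ by
\[
q_s(z)=\sum_{j\le k,\ j+k=s}z_j\bar z_k,\qquad s=2,\dots,2m.
\]
Clearly $q(e^{it}z)=q(z)$. Conversely, $q(z)$ determines $z$ up to such a rotation. Indeed, if $z_a$ is the first nonzero entry of $z$, then the first nonzero entry of $q(z)$ is $q_{2a}=|z_a|^2$. Rotate $z$ so that $z_a>0$. For $k>a$, the entry $q_{a+k}$ equals $z_a\bar z_k$ plus terms that involve only indices less than $k$. This determines the $z_k$ successively.

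For $\Gamma>0$, define
\[
X(z)=\big(12rz,\ \Gamma q(z),\ 0\big)\in\R^{2m}\times\R^{4m-2}\times\R^{d-6m+2}=\R^d.
\]
For every $\Gamma$,
\begin{equation}\label{eq:speed}
\|X(e^{it}z)-X(z)\|_p\le12\sqrt2\,r|t| .
\end{equation}
We fix $\Gamma$ so large that
\begin{equation}\label{eq:near}
\|X(z')-X(z)\|_p\le2r\ \Longrightarrow\ \|G(z')-G(e^{it}z)\|\le\tau\ \text{ for some $t$ with }|e^{it}-1|\le\tfrac14 .
\end{equation}
To see that this is possible, suppose that pairs $(z^{(n)},z'^{(n)})$ violate \eqref{eq:near} for a sequence $\Gamma_n\to\infty$. Pass to a subsequence that converges to $(z,z')$. Then $q(z)=q(z')$, so $z'=e^{it}z$ for some $t$. The first block of $X$ gives $12r|e^{it}-1|/\sqrt2\le2r$, so $|e^{it}-1|\le1/4$. By continuity, $G(z'^{(n)})-G(e^{it}z^{(n)})\to0$, which is a contradiction.

\paragraph{Step 3: the attribution.}
For $y\in\R^d$, choose $\zeta(y)\in S$ minimizing $\|y-X(\zeta)\|_p$, and set
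\[
g(y)=G(\zeta(y))+\tau\ve .
\]
Its norm is $\sqrt{1+\tau^2}$, its entries sum to $\tau\sqrt d$, and $\cos(g,\ve)\ge\tau/2=16^{-L-2}$.

Let $y\in\B(X(z);r)$. Then $\|X(\zeta(y))-X(z)\|_p\le2r$. By \eqref{eq:near} and \eqref{eq:arc},
\[
\dist(g(y),E_z)\le2\tau=\beta/64,\qquad \ip{g(y)}{W(z)}\ge2\beta-\tau\ge\beta .
\]
So $g(y)$ belongs to the closed convex cone $\{v:\dist(v,E_z)\le\ip v{W(z)}/64\}$. If $h$ is $r$-faithful and nowhere zero, then $h(X(z))$ belongs to the same cone. The unit vector $u(z)=h(X(z))/\|h(X(z))\|$ therefore satisfies
\begin{equation}\label{eq:inE}
\|u(z)-\Pi_zu(z)\|\le1/64 .
\end{equation}

\paragraph{Step 4: a continuous replacement.}
Suppose, for a contradiction, that $\cos(h(x),h(\tilde x))\ge10^{-3}$ whenever $\|x-\tilde x\|_p\le60r/L$. By compactness, there are finitely many points $z^{(n)}\in S$ and a continuous partition of unity $(\psi_n)$ on $S$ such that $\psi_n(z)>0$ implies
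\[
\|X(z)-X(z^{(n)})\|_p\le3r/L,\qquad\|\Pi_z-\Pi_{z^{(n)}}\|_{\rm op}\le1/64.
\]
Put $\tilde u(z)=\sum_n\psi_n(z)u(z^{(n)})$ and $U(z)=\Pi_z\tilde u(z)$. Then $U$ is continuous, $U(z)\in E_z$, and $\|\tilde u-U\|\le1/32$ by \eqref{eq:inE}.

Let $|s|\le\pi/L$. If $\psi_n(z)>0$ and $\psi_{n'}(e^{is}z)>0$, then \eqref{eq:speed} shows that $X(z^{(n)})$ and $X(z^{(n')})$ are at distance at most $(12\sqrt2\,\pi+6)r/L<60r/L$. Hence $\ip{\tilde u(z)}{\tilde u(e^{is}z)}\ge10^{-3}$. The same projection is applied at $z$ and at $e^{is}z$, so
\begin{equation}\label{eq:pos}
\ip{U(z)}{U(e^{is}z)}\ge10^{-3}-32^{-2}>0\qquad\text{for all }z\in S,\ |s|\le\pi/L .
\end{equation}

\paragraph{Step 5: a circle without low frequencies.}
For integers $k$ with $|k|<L$, define the continuous functions
\[
c_{\lambda,k}(z)=\frac1{2\pi}\int_0^{2\pi}\ip{U(e^{it}z)}{v_\lambda(z)}_\C\,e^{-ikt}\,dt .
\]
A change of variables gives $c_{\lambda,k}(e^{is}z)=e^{i(k-\lambda)s}c_{\lambda,k}(z)$. There are $Q=L(2L-1)<m$ of these functions, and $1\le\lambda-k<3L$ for each of them.

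Take a prime $\nu>3L$. The group of $\nu$-th roots of unity acts freely on $S$. It also acts freely on the unit sphere of $\C^Q$ with the weights $k-\lambda$, since no weight is divisible by $\nu$. If $c=(c_{\lambda,k})$ had no zero, then $c/\|c\|$ would be an equivariant map $S^{2m-1}\to S^{2Q-1}$, contrary to Dold's theorem. So $c(z)=0$ for some $z$.

For this $z$, the function $F(t)=U(e^{it}z)$ takes values in $E_z$, of which the $v_\lambda(z)$ are an orthonormal basis. Its Fourier coefficients $\hat F(k)$ therefore vanish for $|k|<L$, and
\[
R(s):=\frac1{2\pi}\int_0^{2\pi}\ip{F(t)}{F(t+s)}\,dt=\sum_{|k|\ge L}\|\hat F(k)\|^2\cos ks ,
\]
with uniform convergence. Following Chernykh \cite{chernykh}, we integrate against $\sin Ls$. For $|k|>L$,
\[
\int_0^{\pi/L}\cos(ks)\sin(Ls)\,ds=\frac{L\,\big(1+\cos(\pi k/L)\big)}{L^2-k^2}\le0 ,
\]
and for $|k|=L$ the integral is $0$. Hence $\int_0^{\pi/L}R(s)\sin(Ls)\,ds\le0$. But $R>0$ on $[0,\pi/L]$ by \eqref{eq:pos}. This contradiction proves the theorem. \qed

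\subsection{Proof of Corollary~\ref{cor:law}}
Write $\ell=\log(1/\kappa)$. The lower bound for $p=2$ follows from Theorem~\ref{thm:l2}, since $24/\log2<35$. For general $p$, apply Theorem~\ref{thm:main} with the least $K$ such that $2^{-K}\le(1-\cos\theta)/(4\ell)$.

For the upper bound, let
\[
L=\min\big\{\lfloor\ell/\log16\rfloor-2,\ \lfloor\sqrt{d/12}\rfloor\big\}.
\]
Since $j=\lfloor\ell/\log16\rfloor\ge3$, we have $j-2\ge(j+1)/4\ge\ell/12$. Since $9\le\ell\le\sqrt d$, the second entry is also at least $\ell/12$. So $L\ge\ell/12$, and the map $g$ of Theorem~\ref{thm:lower} has $\kappa_g\ge16^{-L-2}\ge\kappa$.

Suppose that a nowhere-zero $r$-faithful smoothing of this $g$ turns by at most $\theta$ over distance $\epsilon$. Theorem~\ref{thm:lower} gives two points at distance at most $60r/L$ whose outputs make an angle greater than $3/2$. Divide the segment between them into $n=\lceil60r/(L\epsilon)\rceil$ equal parts. Then $n\theta>3/2$, so $n\ge2$, and
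\[
\frac{60r}{L\epsilon}>n-1\ge\frac n2>\frac3{4\theta}.
\]
Thus $\epsilon<80\,\theta r/L\le960\,\theta r/\ell$. \qed

\subsection{Proof of Theorem~\ref{thm:mc}}
Fix $x$, and let $V(\Lambda)$ be the minimum value in \eqref{eq:svm}. Write $w=w_\Lambda(x)$ and $a(y)=1-\Lambda\ip w{\hat g(y)}$. Expectations are taken over $y=x+\eta$. The zero vector has objective value $1$, and the gradient vanishes at $w$. Hence
\begin{equation}\label{eq:kkt}
\|w\|\le1,\qquad\E a_+^2\le1,\qquad a_+\le1+\Lambda,\qquad w=\Lambda\,\E[a_+\hat g].
\end{equation}
We also have $\sum_{j=0}^J2^j\le2^{J+1}\le20/\kappa$.

\paragraph{Part (i).}
Let $w'$ and $a'$ be the corresponding objects at $x+\delta$, with $\delta\ne0$. Let $\varphi$ and $\varphi'$ be the Gaussian densities centred at $x$ and $x+\delta$. Since $a'-a=\Lambda\ip{w-w'}{\hat g}$, the last identity in \eqref{eq:kkt} gives
\[
\|w-w'\|^2=\int(a'-a)(a_+\varphi-a'_+\varphi')\le\frac14\int a_+^2\,\frac{(\varphi-\varphi')^2}{\varphi'} .
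\]
The inequality holds pointwise. If $a\le0$ or $a'\le0$, the left integrand is nonpositive. Otherwise it equals $-(a'-a)^2\varphi'+(a'-a)a(\varphi-\varphi')$, and we maximize over $a'-a$.

Put $t=\|\delta\|/\sigma$ and $Z=\ip\eta\delta/(\sigma\|\delta\|)\sim\mathcal N(0,1)$. Then $\varphi'/\varphi=Y:=e^{tZ-t^2/2}$, and the last integral is $\E[a_+^2(1-Y)^2/Y]$. By dominated convergence, $(1-Y)^2/(t^2Y)\to Z^2$ in $L^1$ as $t\to0$, at a rate that depends only on $t$. Since $\Pr(Z^2>s)\le e^{-s/2}$, the choice $s=4\log(1+\Lambda)$ and \eqref{eq:kkt} give
\[
\E[a_+^2Z^2]\le s+(1+\Lambda)^2\,\E(Z^2-s)_+\le4\log(1+\Lambda)+2 .
\]
As $a_+$ is bounded, it follows that, for every $x$ and every $\Lambda\le2^J$,
\[
\limsup_{\delta\to0}\frac{\|w_\Lambda(x+\delta)-w_\Lambda(x)\|}{\|\delta\|}\le\frac{\sqrt{\log(1+\Lambda)+1/2}}{\sigma}\le\frac{\sqrt{J+2}}{\sigma} .
\]
A bound of this kind at every point of $\R^d$ is a global Lipschitz bound. Summing over the $J+1$ terms proves the first assertion. The second follows because a vector within distance $b<\|v\|$ of $v$ makes an angle at most $\arcsin(b/\|v\|)$ with $v$.

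\paragraph{Part (ii).}
By Gaussian concentration, $\Pr(\|\eta\|>\sigma(\sqrt d+t))\le e^{-t^2/2}$. Hence $\pi_0:=\Pr(\|\eta\|>r)\le(\kappa\xi/20)^2$. In $w=\Lambda\E[a_+\hat g]$, the event $\|\eta\|\le r$ contributes an element of the cone. By Cauchy--Schwarz, its complement contributes a vector of norm at most $\Lambda\sqrt{\pi_0}$. These errors sum to at most $\xi$.

To bound $\|H(x)\|$ from below, we first show that different scales cannot cancel. The function $\Psi(v)=\E(1-\ip v{\hat g})_+^2$ is convex, and $\nabla\Psi(\Lambda w_\Lambda)=-2w_\Lambda/\Lambda$. Monotonicity of $\nabla\Psi$ gives
\[
\ip{\Lambda w_\Lambda-\Lambda'w_{\Lambda'}}{w_\Lambda/\Lambda-w_{\Lambda'}/\Lambda'}\le0,
\]
that is,
\[
\Big(\frac\Lambda{\Lambda'}+\frac{\Lambda'}\Lambda\Big)\ip{w_\Lambda}{w_{\Lambda'}}\ge\|w_\Lambda\|^2+\|w_{\Lambda'}\|^2\ge0.
\]
Hence $\|H(x)\|^2\ge\sum_j\|w_{2^j}\|^2$.

Next, using $2w_\Lambda$ as a candidate at scale $\Lambda/2$ gives $V(\Lambda/2)\le V(\Lambda)+3\|w_\Lambda\|^2$. Telescoping yields
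\[
3\|H(x)\|^2\ge V(1/2)-V(2^J).
\]
Since $\|\hat g\|\le1$, we have $V(1/2)\ge\min_{b\ge0}\{b^2+(1-b/2)_+^2\}=4/5$. If $\kappa_g(x)\ge\kappa$, choose a unit vector $n$ with $\ip n{\hat g}\ge\kappa$ on $\B(x;r)$. At scale $2^J$, the candidate $n/(2^J\kappa)$ has zero loss on this ball. Thus
\[
V(2^J)\le(2^J\kappa)^{-2}+\pi_0(1+1/\kappa)^2\le\frac1{25}+\frac1{100}=\frac1{20}.
\]
It follows that $3\|H(x)\|^2\ge3/4$.

\paragraph{Part (iii).}
Let $y_1,\dots,y_N$ be the sampled inputs. The empirical objective is $2$-strongly convex, so the distance from its minimizer $\hat w$ to $w$ is at most half the norm of its gradient at $w$:
\[
\|\hat w-w\|\le\Big\|w-\frac\Lambda N\sum_{i=1}^Na_+(y_i)\hat g(y_i)\Big\| .
\]
By \eqref{eq:kkt}, the right side has second moment at most $\Lambda^2/N$. Minkowski's inequality gives $\E\|\hat H(x)-H(x)\|^2\le400/(\kappa^2N)$, and Markov's inequality completes the proof. \qed

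\end{document}
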